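# Tight Bounds for Concave Knapsack/Partition Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $b$ identical objects are to be split, at least total cost, into subgroups with sizes between $\ell$ and $u$. A subgroup of size $j$ costs $c(j)$, where $c$ is concave and is accessed by evaluation. Orlin solved this problem in $O(K)$ steps, where $K=2+\min(\ell,\ b/u,\ b/\ell-b/u,\ u-\ell)$, and asked for a bound polynomial in $\log b$. We solve it in $O(\log K)$ steps with at most $\log_\varphi K+8$ evaluations, where $\varphi$ is the golden ratio. The coefficient of the logarithm is best possible.

Moreover, the algorithm is optimal for each individual triple $(\ell,u,b)$, in the worst case over $c$. No algorithm, even a randomized one, is faster by more than a constant factor. Whenever ours needs five or more evaluations, no deterministic algorithm needs fewer.

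We also allow a fixed number $d$ of types of objects, with lower and upper bounds for each type and a concave cost. This problem is solvable in polynomial time, and its worst-case number of evaluations is $\Theta(\log^d U)$, where $U$ is the largest upper bound.

---

Let $\ell<u$ and $b$ be positive integers. We wish to divide $b$ objects into subgroups, each having between $\ell$ and $u$ members. If $x_j$ counts the subgroups of size $j$, a cheapest division is a solution of

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{j=\ell}^u c(j)x_j\\
\text{Subject to}\quad&\sum_{j=\ell}^u jx_j=b\\
&x_j\ge0\text{ integer},\quad \ell\le j\le u.
\end{aligned}\tag{P}
$$

We assume throughout that $c$ is concave and can be accessed only by evaluating it at integer points. A *step* is an evaluation, a comparison, or an arithmetic operation, including integer division. Solutions are reported by listing their nonzero components. We put

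$$K=2+\min(\ell,\ b/u,\ b/\ell-b/u,\ u-\ell),\qquad \varphi=(1+\sqrt5)/2 .$$

Orlin [10, Theorem 2] solved P in $O(K)$ steps for strictly concave $c$, and left open whether a number of steps polynomial in $\log b$ suffices. An affirmative answer can be assembled from later work, although we have not seen this recorded. His Lemma 4 reduces P to minimizing a concave function over the integer points of a polygon. The convex hull of these points has logarithmically many vertices (Cook, Hartmann, Kannan and McDiarmid [2]), and Harvey [6] computes it with logarithmically many arithmetic operations. That argument does not determine how many evaluations are necessary.

This note determines that number. We attach an integer $n$ to the triple $(\ell,u,b)$ and the outcome of comparing $c(\ell)/\ell$ with $c(u)/u$. We then prove the following.

1. P can be solved in $O(n+1)$ steps with $n+2$ evaluations, and $n\le\log_\varphi K+6$ (Theorem 1).
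2. For every triple and outcome with $n\ge3$, a deterministic algorithm needs $n+2$ evaluations in the worst case over $c$, and a randomized one needs at least $2n/3-1$. There are triples with arbitrarily large $K$ and $n+2\ge\log_\varphi K$ (Theorem 2).

Our algorithm is a form of the Euclidean algorithm. Its use for lattice hulls is classical. Output-sensitive versions are due to Har-Peled [4] and, for digital line segments, to Roussillon [12]. Fibonacci examples with many vertices go back to Rubin [13], and sharp vertex counts for two-variable knapsack polygons are surveyed in [14]. What is new here is the match between algorithm and lower bound for each triple, together with the sharp constant for P.

In the last section the objects are of $d$ types, as when committees are drawn from $d$ departments with a minimum and a maximum from each. For fixed $d$ we give a polynomial algorithm that makes $O(\log^dU)$ evaluations, and we show that this order is necessary (Theorem 3).

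The closest earlier work on several types allows the subgroups to range over general polytopes. Goemans and Rothvoss [3] minimize the number of subgroups in polynomial time for fixed $d$. Knop, Koutecký, Levin, Mnich and Onn [8] allow concave costs, but the number of subgroups appears in the exponent of their running time. Jansen, Ohnesorge and Schumacher [7], building on Koana and Kumabe [9], show that the problem with convex polynomial costs is fixed-parameter tractable in $d$. Theorem 3 rules out such a result for concave costs given by evaluation, without any complexity assumption.

## The Concave Case

Let $D=u-\ell$. A partition into $M$ subgroups exists exactly when $\lceil b/u\rceil\le M\le\lfloor b/\ell\rfloor$. We assume that P is feasible, so that

$$N=\lfloor b/\ell\rfloor-\lceil b/u\rceil\ge0 .$$

For $M$ in this range, write $b-\ell M=Dy+r$ with $0\le r<D$. Let $x(M)$ be the partition into $M$ subgroups of which $y$ have size $u$, one has size $\ell+r$ if $r>0$, and the rest have size $\ell$. Sizes other than $\ell$ and $u$ are called *intermediate*.

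Two evaluations determine numbers $\kappa$ and $\lambda$ such that

$$c(\ell+r)=\kappa+\lambda(\ell+r)+f(r),\qquad f(0)=f(D)=0 .$$

Here $\kappa=(uc(\ell)-\ell c(u))/D$. We extend $f$ to a concave function on $[0,D]$ by linear interpolation.

The *orientation* of $c$ is $\sigma=1$ if $\kappa\ge0$, and $\sigma=-1$ otherwise. For $0\le t\le N$, let $M_t=\lceil b/u\rceil+t$ in the first case and $M_t=\lfloor b/\ell\rfloor-t$ in the second. Put $r_t=(b-\ell M_t)\bmod D$, and define

$$S=\{(t,r)\in\mathbb Z^2:\ 0\le t\le N,\ 0\le r\le D,\ r\equiv r_t \pmod D\},$$

$$\Pi=\operatorname{conv}(S)+\mathbb R_{\ge0}(1,0).$$

A size $\ell+r$ is *critical* if $0<r<D$ and $\Pi$ has a vertex $(t,r)$. Distinct vertices have distinct values of $r$. We let $n=n(\ell,u,b,\sigma)$ be the number of critical sizes.

**LEMMA 1.** For each $t$, the partition $x(M_t)$ is cheapest among those with $M_t$ subgroups. Its cost is a constant plus $|\kappa|t+f(r_t)$. For some vertex $(t,r)$ of $\Pi$, the partition $x(M_t)$ is optimal for P. If $c$ is strictly concave, every optimal partition has at most one subgroup of intermediate size.

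**PROOF.** We use Orlin's interchange [10, Lemma 4]. Replace two subgroups of intermediate sizes $s\le s'$ by subgroups of sizes $s-1$ and $s'+1$. The cost does not increase, and it decreases if $c$ is strictly concave. The sum of the squared sizes increases, so the process ends. At the end at most one subgroup is intermediate, and the partition must be $x(M_t)$.

Its cost is $\lambda b+\kappa M_0+|\kappa|t+f(r_t)$. The function $|\kappa|t+f(r)$ is concave and is nondecreasing in $t$. Hence its minimum over $\Pi$ is attained at a vertex, and every vertex belongs to $S$. □

If $r_0=0$, the vertices are $(0,0)$ and $(0,D)$. Then $n=0$ and $x(M_0)$ is optimal. In Lemmas 2–4 we assume that $r_0>0$.

Consider the lattice

$$\Lambda=\{(t,h)\in\mathbb Z^2: h\equiv-\sigma\ell t \pmod D\},$$

which has determinant $D$, and its translate $\Gamma=(0,r_0)+\Lambda$. We call the coordinates of a point $Z$ its *time* $t(Z)$ and its *height* $h(Z)$.

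A point $(t,h)\in\Gamma$ with $0\le t\le N$ is an *upper record* if $h\ge0$ and no other point of $\Gamma$ lies in $[0,t]\times[0,h]$. *Lower records* are defined in the same way, with $h\le0$ and $[0,t]\times[h,0]$. An upper record represents the point $(t,h)$ of $S$, and a lower record represents $(t,h+D)$. Ordered by time, the records form two chains, whose first members both represent $(0,r_0)$. A record of height zero ends both chains.

**LEMMA 2.** Every vertex of $\Pi$ is represented by a record. A record fails to represent a vertex exactly when it is the midpoint of its two neighbors in its chain.

**PROOF.** Let $Z_0,Z_1,Z_2$ be consecutive upper records. Write $Z_1-Z_0=(p,-q)$ and $Z_2-Z_1=(p',-q')$, where $p,p'>0$ and $0<q,q'<D$.

The point $Z=Z_0+Z_2-Z_1$ lies in $\Gamma$, and $0<h(Z)<h(Z_0)$. It therefore cannot be earlier than $Z_1$, so $p'\ge p$. If $p'=p$, then $q'\equiv q\pmod D$, so $q'=q$ and $Z_1$ is the midpoint. In any case $Z$ is earlier than $Z_2$, so $h(Z)\ge h(Z_1)$, that is, $q'\le q$. Thus $p'/q'>p/q$ unless $Z_1$ is the midpoint. The lower chain is symmetric.

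Let $t=g(r)$ be the piecewise linear function through the points represented by records. It decreases up to $r_0$ and increases afterwards. By the preceding paragraph it is convex, and its breakpoints and endpoints correspond to the records that are not midpoints.

For each $(t,r)\in S$, some record of time at most $t$ represents a point on the same side of $r_0$ and at least as far from it. Hence $t\ge g(r)$. It follows that $\Pi=\{(t,r):t\ge g(r)\}$, with $r$ ranging over the domain of $g$. □

The following procedure traces both chains at once. It starts from

$$Y=(0,r_0),\qquad v=(0,D),\qquad w=\bigl(1,\,-((\sigma\ell)\bmod D)\bigr).$$

As long as $h(Y)\ne0$, $h(w)\ne0$ and $t(Y)+t(w)\le N$, it performs a *round*, which has two parts.

(a) If $|h(w)|\le|h(Y)|$, then *advance*: replace $(Y,v,w)$ by $(Y+kw,\ v+kw,\ w)$, where

$$k=\min\left(\left\lfloor \frac{|h(Y)|}{|h(w)|}\right\rfloor,\ \left\lfloor\frac{N-t(Y)}{t(w)}\right\rfloor\right).$$

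Otherwise *cross*: replace $(Y,v,w)$ by $(Y+w,\ w,\ v)$.

(b) With the new vectors, compute the *quotient* $j=\lfloor |h(w)|/|h(v)|\rfloor$ and replace $w$ by $w+jv$. Output $Y$.

A round is *idle* if it is a crossing with quotient $1$ and the next round is an advance.

**LEMMA 3.** The outputs of the rounds that are not idle represent exactly the vertices of $\Pi$ other than $(0,r_0)$. There are at most $2n$ rounds.

**PROOF.** Put $X=Y-v$. We show that the following statements hold between rounds as long as $h(Y)\neq0$.

(i) $X$ and $Y$ are records whose heights have opposite signs. No point of $\Gamma$ with time in $[0,t(Y)]$ has height strictly between theirs.

(ii) The vectors $v,w$ form a basis of $\Lambda$, with $t(v)\ge0$, $t(w)\ge1$, $h(v)h(w)\le0$ and $|h(w)|<|h(v)|\le D$.

Both hold initially. Assume that they hold, and by symmetry take $h(v)>0$. A point $Y+\alpha v+\beta w$ of $\Gamma$ has height strictly between $h(X)$ and $h(Y)$ exactly when

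$$-h(v)<\alpha h(v)+\beta h(w)<0 .$$

This requires $\beta h(w)\ne0$. If $\beta<0$, then $\alpha<0$, and the point is earlier than $Y$. If $\beta>0$, then $\alpha\ge0$, and the point is no earlier than $Y+w$. The point $Y+w$ itself qualifies when $h(w)\ne0$. So the next record of either chain is $Y+w$ if the procedure continues, and there is no further record if it stops.

During an advance, (i) and (ii) hold for each state $(Y+iw,v+iw,w)$ with $0\le i<k$, because

$$|h(w)|\le|h(Y+iw)|<|h(v+iw)|.$$

Thus $Y+w,\dots,Y+kw$ are the next $k$ records, and all lie in the chain of $Y$. In a crossing, $Y+w$ is the successor of $X$ in the other chain. In both cases (i) is preserved unless height zero is reached, and part (b) restores (ii). Note that a crossing has quotient at least $1$, so that $t(w)\ge1$ afterwards.

We now apply Lemma 2. The records skipped in an advance are midpoints. The output of an advance is not a midpoint, by the maximality of $k$.

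Consider the output $Z=Y+w$ of a crossing. It differs from its predecessor $X$ by $v+w$, and the next round uses $w'=v+jw$. There are three cases.

- If there is no next round, then $Z$ ends its chain.
- If the next round is a crossing, then $|h(Z)|<|h(w')|\le|h(v+w)|$. So $Z+v+w$ has height of the opposite sign, and $Z$ is not a midpoint.
- If the next round is an advance, the successor of $Z$ is $Z+w'$. So $Z$ is a midpoint exactly when $j=1$.

This proves the first assertion. The rounds that are not idle yield the $n-1$ critical sizes other than $\ell+r_0$, and at most one record of height zero. Each idle round is followed by a round that is not idle. Hence there are at most $2n$ rounds. □

**LEMMA 4.** $n\le\log_\varphi K+6$.

**PROOF.** We may assume that there are at least three rounds. Consider the linear functions

$$\psi_1(t,h)=t,\qquad \psi_2(t,h)=(\ell t+\sigma h)/D .$$

Both take integer values on $\Lambda$. After the first round, $v$ and $w$ have positive times and heights of absolute value less than $D$. Hence both functions are nonnegative on $v$ and $w$.

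At the start of any round we have $t(v),t(w)\le N$. We also have $t(v)|h(w)|+t(w)|h(v)|=D$, with both heights nonzero, so $t(v),t(w)\le D$. Since $N\le b/\ell-b/u=bD/(\ell u)$, the values on $v$ and $w$ satisfy

$$\psi_1\le\min(b/\ell-b/u,\ D),\qquad \psi_2\le1+\min(b/u,\ \ell).$$

Choose $\psi\in\{\psi_1,\psi_2\}$ whose bound is at most $K$. Put

$$(p,q)=(\psi(v),\psi(w)),\qquad \Phi=p+\varphi q .$$

Since $v,w$ form a basis, $p$ and $q$ are not both zero. Thus $1\le\Phi\le\varphi^2K$ at the start of each round after the first.

Call an advance *short* if its quotient is $0$, and *long* otherwise. Using $\varphi^2=\varphi+1$, we find the following effects of a round after the first.

- A crossing replaces $(p,q)$ by $(q,p+jq)$. It multiplies $\Phi$ by at least $\varphi$.
- A long advance produces a pair that is componentwise at least $(p+q,p+2q)$. It multiplies $\Phi$ by at least $\varphi^2$.
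- A short advance does not decrease $\Phi$.

A short advance leaves $w$ unchanged, so by the maximality of $k$ it is not followed by an advance. Set aside the first and last rounds, and also the second if it is a short advance. Pair each remaining short advance with the round before it. The pairs are disjoint, and there are three kinds.

- The earlier round is a long advance. The pair multiplies $\Phi$ by at least $\varphi^2$.
- It is a crossing with $j\ge2$. The pair turns $(p,q)$ into at least $(p+3q,p+2q)$, so it multiplies $\Phi$ by at least $\varphi^2$.
- It is a crossing with $j=1$. This crossing is idle, and the pair multiplies $\Phi$ by at least $\varphi$.

Thus $\Phi$ gains a factor $\varphi$ for each remaining round that is not idle, and there are at most $\log_\varphi K+2$ of these. The rounds set aside and the vertex $(0,r_0)$ account for at most four more critical sizes. □

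**THEOREM 1.** Suppose that P is feasible and that $c$ is concave with orientation $\sigma$. Let $n=n(\ell,u,b,\sigma)$. Then P can be solved in $O(n+1)$ steps with $n+2$ evaluations of $c$. In particular, $O(\log K)$ steps and at most $\log_\varphi K+8$ evaluations suffice.

**PROOF.** Evaluate $c(\ell)$ and $c(u)$, and determine $\sigma$. If $r_0=0$, return $x(M_0)$. Otherwise list the vertices of $\Pi$ as in Lemma 3, at $O(1)$ steps per round. Evaluate $c$ at the critical sizes, and return the cheapest of the partitions $x(M_t)$ belonging to vertices. Lemma 1 gives correctness, and Lemma 4 gives the bounds in terms of $K$. □

## The Lower Bound

We next show that every evaluation made above can be essential. The plan is to construct a cost for which all vertices of $\Pi$ are tied. For randomized algorithms we use the standard bound for unordered search, in the following form.

**LEMMA 5.** Let $c^0,c^1,\dots,c^s$ be cost functions for the same constraints. Suppose that at each integer point at most one of $c^1,\dots,c^s$ differs from $c^0$, and that no solution is optimal for two of $c^1,\dots,c^s$. If, on each of these costs, an algorithm makes at most $q$ evaluations and succeeds with probability at least $2/3$, then $q\ge2s/3-1$.

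**PROOF.** Fix the random choices and run the algorithm on $c^0$. The run on $c^i$ is identical for all but at most $q$ indices $i\ge1$. The common output is optimal for at most one of the remaining indices. So the probability of success, averaged over $i$, is at most $(q+1)/s$. □

**LEMMA 6.** Fix a feasible triple $(\ell,u,b)$ and an orientation $\sigma$ with $n\ge1$. There is a strictly concave cost $c^0$, with $\kappa=\sigma$, for which $x(M_t)$ is optimal for every vertex $(t,r)$ of $\Pi$.

**PROOF.** Let $g$ be as in the proof of Lemma 2. By the definition of $S$, its domain contains either both or neither of $0$ and $D$.

In the first case $g(0)=g(D)$. We call this value $C$ and put $f_0=C-g$. In the second case we put $f_0=C-g$ on the domain of $g$, and extend it linearly to the values $f_0(0)=f_0(D)=0$. Here we take $C$ so large that the slope strictly decreases at the ends of the domain of $g$.

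In both cases $f_0$ is concave and piecewise linear. Its breakpoints $s_1<\dots<s_n$ are the critical sizes less $\ell$. Put $s_0=0$ and $s_{n+1}=D$, and define

$$f(r)=f_0(r)+\varepsilon(r-s_i)(s_{i+1}-r)\qquad\text{for } s_i\le r\le s_{i+1}.$$

For small $\varepsilon>0$ this function is strictly concave. On $S$ we have $t+f(r)\ge t+C-g(r)\ge C$, with equality at the vertices of $\Pi$. By Lemma 1, the cost $c^0(\ell+r)=\sigma+f(r)$ has the required property. □

**THEOREM 2.** Fix a feasible triple $(\ell,u,b)$ and an orientation $\sigma$, and let $n=n(\ell,u,b,\sigma)$. Consider algorithms that solve P for this triple and all strictly concave costs of orientation $\sigma$.

(i) If $n\ge3$, every deterministic algorithm makes at least $n+2$ evaluations in the worst case.

(ii) Every randomized algorithm with success probability at least $2/3$ makes at least $2n/3-1$ evaluations in the worst case.

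Moreover, there are triples with arbitrarily large $K$ for which $n(\ell,u,b,1)+2\ge\log_\varphi K$.

**PROOF.** We may assume $n\ge1$. Take $c^0$ from Lemma 6, and let $x^1,\dots,x^n$ be the optimal partitions belonging to the critical sizes. A sufficiently small change in one value of $c^0$ preserves both strict concavity and the orientation.

(i) Let $j$ be $\ell$, $u$, or a critical size. We claim that $x^i_j$ is not the same for all $i$. If $j$ is critical, exactly one $x^i$ uses it. For the other two sizes, note that the partition belonging to a vertex $(t,r)$ with $0<r<D$ satisfies

$$b=\ell M_t+Dx_u+r=uM_t-D(x_\ell+1)+r .$$

If $x_u$ or $x_\ell$ were constant, then $n\ge3$ vertices of $\Pi$ would be collinear. This proves the claim.

Suppose that an algorithm, run on $c^0$, returns an optimal $x$ without evaluating $c^0(j)$. Choose $i$ with $x^i_j\ne x_j$, and change $c^0(j)$ by a small amount having the sign of $x_j-x^i_j$. The algorithm still returns $x$, but $x^i$ is now cheaper. Hence all $n+2$ sizes must be evaluated.

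(ii) Obtain $c^i$ from $c^0$ by slightly lowering the value at the $i$th critical size. The optimal value falls, so every optimal partition for $c^i$ uses that size. By Lemma 1 it uses no other intermediate size. Lemma 5 now applies.

For the last assertion, let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. For $k\ge5$ take

$$\ell=F_k,\qquad u=F_{k+2},\qquad D=F_{k+1},\qquad b=D(u+1),\qquad\sigma=1.$$

Then $K=F_k+2\le\varphi^k$, $M_0=D+1$, $r_0=F_{k-1}$ and $N\ge D-1$. The residues $r_t$ have period $D$, so the restriction $t\le N$ excludes no record.

The triple $(|h(Y)|,|h(w)|,|h(v)|)$ starts at $(F_{k-1},F_k,F_{k+1})$. For $i\ge3$, the round that starts from $(F_{i-1},F_i,F_{i+1})$ is a crossing and leads to $(F_{i-2},F_{i-1},F_i)$. Thus the procedure begins with $k-2$ crossings, of which the first $k-3$ are not idle. Counting also the vertex $(0,r_0)$, we obtain $n\ge k-2$. □

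Adding a multiple of $j$ to $c(j)$ changes the cost of every partition by the same amount. Hence Theorem 2 remains true if the costs are also required to be positive and increasing.

## The Case of Several Types

Now let $\ell,u,b$ be vectors of $d$ positive integers, with $\ell_i<u_i\le U$. A subgroup is an integer vector $p$ with $\ell\le p\le u$, and $c$ is concave on the real box $[\ell,u]$. The problem is

$$\text{Minimize }\sum_p c(p)x_p\quad\text{subject to}\quad\sum_p p\,x_p=b,\quad x_p\ge0\text{ integer}.\tag{$\mathrm P_d$}$$

A *corner* is a vertex of the box. In this section, implied constants may depend on $d$.

**LEMMA 7.** There is a constant $B=B(d)$ such that every feasible instance of $\mathrm P_d$ has an optimal solution with the following properties.

(i) For each $i$, at most one subgroup has $\ell_i<p_i<u_i$.

(ii) The corners used more than $B$ times are affinely independent.

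**PROOF.** There are finitely many feasible solutions. Take an optimal one that maximizes $\sum_p\|p\|_2^2x_p$. Suppose that two subgroups $p,p'$ violate (i). We may replace them by $p+e_i,\ p'-e_i$ or by $p-e_i,\ p'+e_i$. By concavity, the average cost of the two new solutions is at most the optimum, so both are optimal. One of them has a larger sum of squares, a contradiction.

Now fix the subgroups that are not corners, and take an optimal completion by corners that maximizes $\sum_p x_p^2$. The corners are an invertible affine image of $\{0,1\}^d$. So every affinely dependent set of corners supports a nonzero integer vector $\xi$ with $\sum\xi_p=0$, $\sum\xi_pp=0$ and $|\xi_p|\le B$, where $B$ depends only on $d$.

If each corner in such a set were used more than $B$ times, then $x+\xi$ and $x-\xi$ would both be feasible, and hence both optimal. One of them would have a larger value of $\sum_p x_p^2$. □

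For the upper bound we shall use two known facts. Fix $k$ and $m$. Let $\{z\in\mathbb R^k:Az\le a\}$ be a polytope given by $m$ inequalities with integer data, where the entries of $A$ have absolute value at most $U$ and $U\ge2$.

- The convex hull of its integer points has $O(\log^{k-1}U)$ vertices. This is the bound of [2], in the form independent of $a$ given by Zolotykh [14, Theorem 3].
- These vertices can be listed in time polynomial in the encoding length of $(A,a)$. See Hartmann [5], and [14, Note 1] for Shevchenko's algorithm.

For the lower bound we need many tied solutions, arranged so that one evaluation gives information about only one of them. The next lemma supplies the arithmetic. Units of a totally real field were used to produce many vertices by Bárány, Howe and Lovász [1]. The change of basis below is of the kind used by Paz and Schnorr [11]. We write $\langle\alpha\rangle$ for the distance from $\alpha$ to the nearest integer.

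**LEMMA 8.** For every sufficiently large integer $R$ there exist

- a power of two $D=R^{O(1)}$ and odd integers $\ell_1,\dots,\ell_d$ in $(0,D)$,
- a set $T$ of $\Omega(\log^dR)$ integers in $[1,D/8]$,
- a number $\eta>0$ whose reciprocal is an integer of size $R^{O(1)}$, and
- affine functions $A_m:\mathbb R^d\to\mathbb R$, for $m\in T$, with coefficients in $\eta\mathbb Z$,

such that the following hold, where $\delta(k)$ is the vector with entries $D\langle k\ell_i/D\rangle$.

(i) The slopes of $A_m$ lie in $[0,1]$, and $3D/8\le A_m(0)\le D/2$.

(ii) We have $m+A_m(\delta(m))=D/2$, while $k+A_m(\delta(k))\ge D/2+1$ for every positive integer $k\ne m$.

(iii) For each $\rho\in\{0,\dots,D\}^d$, the values $A_m(\rho)$, $m\in T$, are distinct.

**PROOF.** *A lattice with many shortest vectors.* Fix a totally real number field of degree $d+1$. Its real embeddings map its ring of integers onto a lattice $L\subset\mathbb R^{d+1}$, whose coordinates we number $0,\dots,d$.

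A nonzero $z\in L$ has $|z_0\cdots z_d|\ge1$. By the inequality of arithmetic and geometric means, $\sum|z_i|\ge d+1$, with equality only for $z=\pm(1,\dots,1)$. Since $L$ is discrete, there is a constant $\gamma>0$ such that all other nonzero points have $\sum|z_i|\ge(1+\gamma)(d+1)$.

Let $E$ be the set of units whose coordinates all lie in $[1/R,R]$. By Dirichlet's unit theorem, the coordinatewise logarithms of the squares of units form a lattice of rank $d$. Hence $|E|=\Omega(\log^dR)$. For $\varepsilon\in E$ put $\|z\|_\varepsilon=\sum|z_i|/\varepsilon_i$. Division by $\varepsilon$ permutes $L$, so

$$\|\varepsilon\|_\varepsilon=d+1,\qquad \|z\|_\varepsilon\ge(1+\gamma)(d+1)\quad\text{for } z\in L\setminus\{0,\pm\varepsilon\}.\tag{1}$$

*A change of basis.* Put $Q=R^3$. Choose $w_1,\dots,w_{d+1}\in L$ within distance $O(1)$ of $Qe_1,\dots,Qe_d,Qe_0$, respectively. They are linearly independent for large $R$. Choose a basis $a_1,\dots,a_{d+1}$ of $L$ such that, for each $i$, the vectors $a_1,\dots,a_i$ form a basis of $L\cap\operatorname{span}(w_1,\dots,w_i)$.

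When $a_i$ is expressed in terms of $w_1,\dots,w_i$, the coefficient of $w_i$ is the reciprocal of a nonzero integer. By subtracting integer multiples of $w_1,\dots,w_{i-1}$, we may place the other coefficients in $[0,1)$. Then $a_i=O(Q)$. Define

$$v_i=Qw_i+a_{i+1}=Q^2\bigl(e_i+O(1/Q)\bigr),\qquad 1\le i\le d.$$

The vectors $a_1,v_1,\dots,v_d$ form a basis of $L$, since their matrix in the previous basis is integral and unitriangular.

Let $\Psi$ be the linear map that fixes $e_0$ and sends each $v_i$ to $Q^2e_i$. Then $\Psi=I+O(1/Q)$. Each norm $\|\cdot\|_\varepsilon$ is within a factor $R$ of the 1-norm, so

$$\|\Psi z-z\|_\varepsilon\le O(1/R)\,\|z\|_\varepsilon .\tag{2}$$

Write $\pm\Psi a_1=(\tau,Q^2\alpha)$ with $\tau>0$ and $\alpha\in\mathbb R^d$. Then

$$\Psi L=\{(\tau k,\ Q^2(k\alpha-y)):\ k\in\mathbb Z,\ y\in\mathbb Z^d\}.$$

Comparing determinants gives $\tau=\Theta(Q^{-2d})$.

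By (2), coordinate $0$ of $\Psi\varepsilon$ is positive. It therefore equals $\tau m$ for a positive integer $m$. Let $T$ be the set of these integers, as $\varepsilon$ ranges over $E$. Distinct units give distinct integers: we have $\Psi\varepsilon=O(R)$, whereas distinct points of $\Psi L$ with the same $k$ are at least $Q^2$ apart.

For $m\in T$, with unit $\varepsilon$, put

$$\mu^m_i=\frac{Q^2\varepsilon_0}{\tau\varepsilon_i},\qquad G_m(k)=k+\sum_{i=1}^d\mu_i^m\langle k\alpha_i\rangle\quad(k\ge1).$$

Thus $G_m(k)$ is $\varepsilon_0/\tau$ times the least $\varepsilon$-norm of a point of $\Psi L$ whose coordinate $0$ is $\tau k$. The factor $\varepsilon_0/\tau$ is $\Omega(R^{6d-1})$. For large $R$, (1) and (2) therefore give

$$G_m(k)\ge G_m(m)+3\qquad\text{for all } k\ge1,\ k\ne m.\tag{3}$$

Also, $G_m(m)$ and all the $\mu^m_i$ are at most $W=R^{6d+9}$.

*Rounding.* Let $D$ be the least power of two that is at least $16dW^2$. Choose odd integers $\ell_i\in(0,D)$ with $\langle\alpha_i-\ell_i/D\rangle\le1/D$. Take any vectors $\beta^m$ satisfying

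$$\frac{\mu_i^m}{D}\le\beta^m_i\le\frac{\mu_i^m}{D}+\frac1{dD},\tag{4}$$

and define

$$A_m(\rho)=D/2-m+\beta^m\cdot(\rho-\delta(m)).$$

For $1\le k\le2W$ we have

$$|k+\beta^m\cdot\delta(k)-G_m(k)|\le \frac{2dW^2}{D}+\frac12<1 .$$

Since $m\le W$, the number $V_m=m+\beta^m\cdot\delta(m)$ is at most $W+1\le D/8$. This gives $m\le D/8$ and, together with (4), proves (i).

For $k\ne m$ we have $k+\beta^m\cdot\delta(k)\ge V_m+1$. This follows from (3) when $k\le2W$, and from $V_m\le W+1$ when $k>2W$. This proves (ii).

It remains to choose the $\beta^m$. For $m\ne m'$ and fixed $\rho$, the difference $A_m(\rho)-A_{m'}(\rho)$ is an affine function of the entries of $\beta^m$ and $\beta^{m'}$. Its constant term $m'-m$ is nonzero. The product of these differences, over all pairs and all $\rho\in\{0,\dots,D\}^d$, is thus a nonzero polynomial of degree at most $\Delta=|T|^2(D+1)^d$.

Put $\eta=1/(dD(\Delta+1))$. Each interval in (4) contains more than $\Delta$ multiples of $\eta$. The polynomial cannot vanish on the whole resulting grid, and a point where it does not vanish gives (iii). □

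**THEOREM 3.** Fix $d\ge1$.

(i) Problem $\mathrm P_d$ with concave $c$ can be solved with $O(\log^dU)$ evaluations, in a number of steps polynomial in the encoding length of $(\ell,u,b)$.

(ii) For every sufficiently large $U$ there are $\ell,u,b$, with $u_i\le U$ and $b_i\le U^2$, for which every algorithm with success probability at least $2/3$ needs $\Omega(\log^dU)$ evaluations in the worst case over concave $c$. This holds even if the values of $c$ at integer points are positive rationals of $O(\log U)$ bits.

**PROOF.** (i) A *template* consists of $d+1$ affinely independent corners $p^0,\dots,p^d$ and a list of at most $d+2^dB$ words of length $d$. The $i$th letter of a word is $\ell_i$, $u_i$ or $*$. For each $i$, at most one word has $*$ in position $i$. The number of templates depends only on $d$.

Given a template and $z\in\mathbb R^{d+1}$, let $s_i(z)$ be $b_i-\sum_kz_kp^k_i$ less the sum of the numerical letters in position $i$. Consider the polytope defined by $z\ge0$ and by

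$$\ell_i\le s_i(z)\le u_i\ \text{ if some word has $*$ in position $i$},\qquad s_i(z)=0\ \text{ otherwise.}$$

Each of its integer points gives a feasible partition. We take $z_k$ copies of $p^k$ and one subgroup for each word, with a star in position $i$ replaced by $s_i(z)$. By Lemma 7, if the instance is feasible, some optimal partition arises in this way.

The cost of this partition is a linear function of $z$ plus values of $c$ at affine functions of $z$. It is therefore concave on the polytope, and its minimum over the integer points is attained at a vertex of their convex hull.

The polytope has $d+1$ variables and $3d+1$ inequalities, whose left-hand coefficients have absolute value at most $U$. By the two facts quoted above, there are $O(\log^dU)$ such vertices, and they can be listed in polynomial time. Each requires $O(1)$ evaluations. We return the best partition over all templates, or report infeasibility if there is none.

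(ii) Apply Lemma 8 with $R=\lfloor U^{1/C}\rfloor$, where the constant $C$ is large enough that $2D\le U$. Put

$$u_i=\ell_i+D,\qquad b_i=D(u_i+1),\qquad \rho_i(p)=\min(p_i-\ell_i,\ u_i-p_i),$$

and define

$$c^0(p)=1+\min\Bigl(D\sum_i\rho_i(p),\ \min_{m\in T}A_m(\rho(p))\Bigr).$$

For $m\in T$, define $c^m$ in the same way, with the single function $A_m$ replaced by $A_m-\eta/2$. These costs are concave, because the $\rho_i$ are concave and all slopes are nonnegative. Their values at integer points are positive and have $O(\log U)$ bits.

By Lemma 8(i), every corner costs $1$, and at every other integer point the term $D\sum_i\rho_i(p)$ can be dropped from the minimum. By Lemma 8(iii), the values $A_m(\rho(p))$ at an integer point differ pairwise by at least $\eta$. So $c^m(p)\ne c^0(p)$ for at most one $m$.

In view of Lemma 5, it suffices to show that every optimal partition for $c^m$ has exactly $D+m$ subgroups. Since $b_i>Du_i$, any feasible partition has $D+k$ subgroups for some $k\ge1$. It satisfies

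$$\sum_p(u_i-p_i)x_p=u_ik-D\equiv\ell_ik\pmod D.\tag{5}$$

Let $Z$ be its cost under $c^m$, less $D$. There are three cases.

- All subgroups are corners. Since $\ell_1$ is odd, (5) shows that $D$ divides $k$. Thus $Z=k\ge D$.
- At least two subgroups are not corners. Then $Z\ge1+2(3D/8-\eta/2)\ge3D/4$.
- Exactly one subgroup $p$ is not a corner. Then (5) gives $\rho(p)=\delta(k)$. By Lemma 8(ii), $Z\ge D/2$ if $k\ne m$, and $Z=D/2-\eta/2$ if $k=m$.

It remains to check that the last possibility occurs. Write $u_im-D=Dk_i+s_i$ with $0\le s_i<D$. Then $0\le k_i<2m\le D$, and $s_1\ne0$ because $\ell_1$ is odd and $0<m<D$. Take one subgroup equal to $u-s$, and $D+m-1$ corners. For each $i$, let exactly $k_i$ of these corners have $i$th coordinate $\ell_i$. These subgroups sum to $b$, as required.

Lemma 5 now shows that at least $2|T|/3-1=\Omega(\log^dU)$ evaluations are needed. □

In particular, no algorithm that accesses $c$ by evaluation solves $\mathrm P_d$ for all $d$ in $F(d)\,I^{C}$ steps, for any function $F$ and absolute constant $C$. Here the input length $I$ may include the largest bit length of a value of $c$. Indeed, the instances in Theorem 3(ii) have $I=O(\log U)$, and we may fix $d>C$.
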